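\documentclass[onecolumn,pre,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Locating the origin of an epidemic when the contact network is only partly known:\\ a sharp threshold on random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well a contact network must be known, and how many individuals must be tested, to locate the origin of an epidemic. A supercritical susceptible-infected-recovered process spreads on a sparse Erd\H{o}s--R\'enyi network of $N$ nodes. The observer has a randomly corrupted record of the contacts, with precision $p<1$ and recall $r<1$, and imperfect tests of about $n$ random nodes. The tests are taken at a known large time $t$, which may be as late as the stage where a positive fraction of the nodes is infected. We find an explicit constant $z$, depending on the record only through $pr$, that governs the problem. If $nz^{2t}\ge N^{1+\delta}$ for some $\delta>0$, a polynomial-time algorithm ranks the origin among $N^{o(1)}$ candidates with probability bounded away from zero. If $n\max(1,z)^{2t}\le N^{1-\delta}$, no procedure, however expensive, can confine the origin to $o(N)$ candidates. The second statement is proved by a rigorous dynamic cavity argument that continues beyond the radius at which the network stops being tree-like.
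\end{abstract}

\maketitle

\section{Introduction}

Tracing an outbreak back to its first case requires a map of who was in contact with whom, and information on who has been infected. Neither is ever complete. A contact record misses some contacts and lists others that could not transmit. Only a sample of the population is tested, and tests sometimes err. In this article we ask how good these data must be for the origin, or patient zero, to be found at all.

The estimation problem was formulated by Shah and Zaman~\cite{SZ}. Rigorous guarantees have been obtained mainly on trees and on random graphs at early times, with the network known exactly~\cite{SZ,ZY1,ZY2,KL,Ber}. Lokhov, M\'ezard, Ohta and Zdeborov\'a~\cite{LMOZ} introduced an estimator based on dynamic message passing (DMP). They observed numerically that it tolerates incomplete snapshots and that the problem has easy and hard regions, and they left incomplete knowledge of the network for future work. Belief propagation has since been applied to noisy observations~\cite{Alt}, and its optimality has been studied by nonrigorous methods for a positive density of sources~\cite{Ghio,Bra}. Limits of detectability are discussed in~\cite{AF,GNN}, and Ref.~\cite{Odor} treats a network that is discovered through queries. To our knowledge, no sharp threshold has been proved for a partly known network.

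We prove such a threshold for the susceptible-infected-recovered (SIR) model of~\cite{LMOZ} on Erd\H{o}s--R\'enyi networks, when both the record and the tests have random errors. It holds for all supercritical transmission and recovery probabilities, and for large times up to the stage at which the outbreak is macroscopic. Let $c$ be the mean degree and $\mathcal T$ the probability that a contact eventually transmits. A polynomially small fraction of the population can reveal the origin if and only if
\begin{equation}
\text{precision}\times\text{recall}\times c\,\mathcal T^2>1,
\label{eq:rule}
\end{equation}
and in that case we find the exact exponent of the number of tests. Condition (\ref{eq:rule}) has the form of the Kesten--Stigum bound, which governs reconstruction on trees from very noisy data~\cite{KS,JM}.

The algorithm looks for a node with too few long walks to healthy nodes. It thus rests on the information emphasized in~\cite{LMOZ}, namely where the epidemic has not gone. Counts of self-avoiding or centered walks are borrowed from community detection~\cite{Mas,MNS,HS}.

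The main difficulty is to show that nothing does better. In a macroscopic outbreak with many more than $\sqrt N$ tests, many tested pairs are neighbors. The data are then far from a product law, which obstructs the usual second-moment comparison. The relevant neighborhood of a candidate may also contain many cycles. We remove one small cavity at a time and bound the likelihood ratio by a backward induction on time. The unrecorded contacts make this induction close: they keep starting new infections at random places, so one more such infection is almost invisible.

\section{SIR model and recorded network}
\label{sec:model}

\subsection{Spreading model}

Fix a mean degree $c$, a recall $r$ and a precision $p$, and put $b=rc/p$. The \emph{recorded network} $H$ on $N$ nodes contains each pair independently with probability $b/N$. Each recorded link is \emph{real} with probability $p$ and \emph{spurious} otherwise. Independently, each pair carries an \emph{unrecorded} link with probability $(1-r)c/N$. The contacts are the real and the unrecorded links. Thus a fraction $r$ of the contacts is recorded, and a fraction $p$ of the recorded links are contacts. The few pairs that carry two links may transmit along either.

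At time $0$ a uniformly chosen node $o$ is infected and all others are susceptible. During each step an infected node transmits along each contact with probability $\lambda\in(0,1]$, and then recovers with probability $\mu\in[0,1]$. At time $t$ each node is tested independently with probability $\xi=n/N$. A test reports the true state $S$, $I$ or $R$ with probability $1-\zeta$, and a uniformly random state otherwise. The \emph{data} are $H$, the tested nodes and their results. The parameters and $t$ are known. We write
\begin{equation}
\gamma=(1-\lambda)(1-\mu),\qquad g=\gamma+\lambda c,\qquad z=\gamma+\l\sqrt{prc},
\label{eq:gz}
\end{equation}
where $\l$ stands for $\lambda$, and we assume that the epidemic is supercritical, $g>1$. Since $\gamma+\lambda\le1$, the Cauchy--Schwarz inequality gives $z^2\le\gamma+\lambda prc\le g$.

We use the usual first-passage construction. Each node $v$ has an infectious period $D_v\ge1$, geometric with parameter $\mu$. Each direction of each link, called an \emph{arc}, has a geometric delay with parameter $\lambda$. An arc leaving $v$ is treated as having infinite delay if its delay exceeds $D_v$ or its link is spurious. The infection time $T_v$ is the smallest total delay of a path from $o$ to $v$. Along a directed path of recorded links the delays $\tau$ are independent, with
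\begin{equation}
\phi(x):=\E\,x^{-\tau}=\frac{p\lambda}{x-\gamma},\qquad \sqrt b\,\phi(x)=\frac{z-\gamma}{x-\gamma}\qquad(x>1).
\label{eq:phi}
\end{equation}

Only the arc leaving the earlier infected endpoint of a link can matter. The two directions of an unrecorded pair may therefore be sampled independently. Hence the joint law of $H$ and the epidemic is unchanged if unrecorded links are replaced by \emph{shots}, as in models with two levels of mixing~\cite{BN}. For each ordered pair $(v,w)$, including $w=v$, and each $j\ge1$, we place a Poisson number of shots from $v$ to $w$ with delay $j$. Its mean is $\nu_j/N$, where
$\nu_j=(1+O(1/N))(1-r)c\lambda(1-\lambda)^{j-1}$
is chosen so that the smallest delay has exactly the required law.

\subsection{Growth estimates}

Below, $C$ and $\kappa$ denote large and small positive constants whose values may change. Let
\begin{equation}
\Phi_x=\sum_{v\text{ in state }I\text{ at time }x}(1-\lambda)^{x-T_v}
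\end{equation}
be the infection pressure. Two facts follow directly from the construction.

(G1) Given the states up to time $x$, with $H$ not revealed, $\Phi_{x+1}$ is a sum of independent variables in $[0,1]$. Its mean is at most $(1+O(1/N))g\Phi_x$. It equals $(g+o(1))\Phi_x$ as long as $o(N)$ nodes have been infected.

(G2) Given the history up to time $x$ and all variables other than the shots, the number of shots arriving at time $x+1$ is Poisson with mean $(1+o(1))(1-r)c\lambda\Phi_x$. Their targets are independent and uniform.

\begin{lemma}
\label{lem:balls}
For $x=O(\log N)$, the set of nodes reached from a given node within time $x$, and the set of nodes that reach it within time $x$, have mean size $O(g^x)$. With probability at least $1-N^{-K}$, for every fixed $K$ and large $N$, all these sets have size at most $g^x\log^3N$. If the first node of a path is not allowed to recover, the same holds with $\log^6N$.
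\end{lemma}

\begin{proof}
By (G1), $\E e^{a\Phi_{x+1}}\le\E\exp[(e^a-1)(1+O(1/N))g\Phi_x]$. Iterating from $a=\kappa g^{-x}$ gives $\E\exp(\kappa\Phi_x/g^x)\le C$. At most $\Phi_x$ nodes are newly infected at time $x$, so the forward bounds follow.

In the backward exploration, let $Z_y$ be the number of nodes found at time $y$. The period of a node not yet found is stochastically smaller than a fresh period. The same inequality therefore holds with $\sum_{y\le x}\gamma^{x-y}Z_y$ in place of $\Phi_x$. For the last statement, add one unrestricted step. The number of arcs at a node has bounded mean and is at most $\log^2N$ with the stated probability.
\end{proof}

A surviving outbreak grows like $g^t$, and becomes macroscopic at $t=\log_gN+O(1)$.

\section{Inference of the origin and the walk algorithm}

\begin{theorem}
\label{thm:main}
Fix $c,\lambda,\mu$ with $g>1$, and fix $p,r,\zeta\in(0,1)$ and $\delta>0$. Put $z=\gamma+\lambda\sqrt{prc}$. Let $n\le N$, and let $t\to\infty$ with $t\le\log_gN+O(1)$.

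(a) Suppose that $nz^{2t}\ge N^{1+\delta}$. There are a constant $\kappa_0>0$ and a randomized polynomial-time algorithm that ranks the nodes so that, for every $\epsilon>0$ and all large $N$, the origin is among the first $N^\epsilon$ with probability at least $\kappa_0$. This part also holds if $p=1$, $r=1$ or $\zeta=0$.

(b) Suppose that $n\max(1,z)^{2t}\le N^{1-\delta}$. Then every list of $o(N)$ nodes computed from the data contains the origin with probability tending to zero.
\end{theorem}

Since $\mathcal T=\lambda/(1-\gamma)$, the inequality $z>1$ is condition (\ref{eq:rule}). When it holds, the number of tests required is $N^{1+o(1)}z^{-2t}$, which \emph{decreases} as the outbreak grows. For a macroscopic outbreak it is
\begin{equation}
n_*=N^{1-2\log z/\log g+o(1)}.
\end{equation}
Take for instance $c=4$, $\lambda=0.7$ and $\mu=0.5$, values used in~\cite{LMOZ}. Then (\ref{eq:rule}) reads $pr>0.37$. The exponent of $n_*$ is about $0.36$ for $p=r=0.9$ and $0.77$ for $p=r=0.7$.

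The success probability in (a) cannot tend to one, because the origin may have no recorded link. For $\mu=1$ and $\lambda<1$, part (b) also covers a record without spurious links. Indeed each link is then tried at most once, so the parameters $(c,\lambda,p)$ and $(c\lambda,1,p\lambda)$ give the same law of the data and the same $z$.

The algorithm is as follows. Put $y_v=0$ if $v$ is not tested, and otherwise
\begin{equation}
y_v=\frac{\one(\text{the test of }v\text{ reports }S)-\zeta/3}{\xi(1-\zeta)}.
\end{equation}
Given the epidemic, $y_v$ has mean $\one(T_v>t)$. Let $\ell=\lfloor(1-\gamma/z)t\rfloor$, and define
\begin{equation}
A(u,v)=\sum_{u=v_0,\dots,v_\ell=v}\ \prod_{i=1}^{\ell}\Big(H_{v_{i-1}v_i}-\frac bN\Big),\qquad X(u)=\sum_vA(u,v)\,y_v.
\label{eq:score}
\end{equation}
The first sum runs over sequences of distinct nodes, which we call \emph{walks}. Nodes are ranked by increasing $X(u)$.

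The scores are evaluated by color coding~\cite{AYZ,HS}. Color the nodes at random with $\ell+1$ colors. The part of $X(u)$ that comes from walks with distinct colors is computed by dynamic programming in time $2^\ell N^{O(1)}$. Multiplying it by a known factor, at most $e^{\ell+1}$, gives an unbiased estimate. The absolute values of the terms of $X(u)$ have expected sum $O((2b)^\ell)$, which is polynomial in $N$. Averaging over polynomially many colorings thus gives all scores to additive accuracy $1$ with high probability.

\section{Performance of the walk algorithm}

Assume the hypothesis of part (a). Then $z>1$, $b>1$, and both $t$ and $\ell$ are of order $\log N$.

Let $F_j(y)$ be the probability that a path of $j$ recorded links has total delay at most $y$. By (\ref{eq:phi}),
$F_j(y)=b^{-j/2}\,\E[z^{S_j};S_j\le y]$,
where $S_j$ is a sum of $j$ independent geometric variables of mean $z/(z-\gamma)$. Put $\sigma=\ell^{-1/2}$ if $\gamma>0$ and $\sigma=1$ otherwise. Since $\E S_\ell=t+O(1)$, the local central limit theorem gives, for $j$ of order $\ell$ and all $y$,
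\begin{equation}
F_j(y)\le C\sigma b^{-j/2}z^y,\qquad F_\ell(t)\ge\kappa\sigma b^{-\ell/2}z^t.
\label{eq:F}
\end{equation}

Set $M=\sigma b^{\ell/2}z^t$ and $\bar X(u)=\sum_vA(u,v)\one(T_v>t)$. We will show that, for a large fixed even $m$,
\begin{align}
&\E|X(u)-\bar X(u)|^m\le(MN^{-\delta/3})^m,\label{eq:noise}\\
&\E\sum_u\bar X(u)^m\le N^{o(1)}M^m,\label{eq:false}\\
&\E\bar X(o)\le-\kappa M,\qquad\E\bar X(o)^2\le CM^2.\label{eq:true}
\end{align}
These estimates imply part (a). By (\ref{eq:noise}), with high probability $X-\bar X=o(M)$ at every node. By (\ref{eq:true}) and the Paley--Zygmund inequality, $\bar X(o)\le-\kappa M/2$ with probability bounded below. By (\ref{eq:false}), only $N^{o(1)}$ nodes have $\bar X(u)\le-\kappa M/4$, with high probability.

\subsection{Shapes and test noise}

An $m$th moment is a sum over $m$-tuples of walks from a common root. Call such a tuple, up to relabeling, a \emph{shape}. Let $F$ be the union of its walks, $|F|$ the number of edges and $e$ the number of independent cycles. Let $\Delta$ be the set of \emph{single} edges, those used by exactly one walk. The last nodes of the walks are the \emph{ends}.

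A shape has at most $N^{|F|-e}$ placements with a given root, and
\begin{equation}
|F|\le(m\ell+|\Delta|)/2.
\label{eq:edges}
\end{equation}
The graph $F$ has bounded degree and $O(m+e)$ vertices of degree other than $2$. A shape is determined by the segments between these vertices and by the choices of each walk at them. Hence there are at most $(\log N)^{C(e+1)}$ shapes with a given $e$.

To prove (\ref{eq:noise}), symmetrize the independent variables $y_v$. This bounds the left side by $(C/\xi)^m\E(\sum_vA(u,v)\varepsilon_v)^m$, where $\varepsilon_v$ is a random sign times the indicator that $v$ is tested. These variables are independent of $H$, so only shapes without single edges contribute.

Such a shape with $j$ distinct ends contributes at most $b^{|F|}N^{-e}\xi^j$. Add its walks one at a time. A walk that brings a new edge also brings a new end or a new cycle, so $|F|\le\ell\min(m/2,j+e)$. We have $\xi\ge N^\delta z^{-2t}\ge\kappa N^{\delta-1}$. Also $\xi b^\ell\ge1$, by (\ref{eq:F}) and $F_\ell(t)\le1$. The contribution is therefore at most $(\xi b^\ell)^{m/2}(\xi N)^{-e}$. Summing over shapes gives the bound $N^{o(1)}(b^\ell/\xi)^{m/2}$, which implies (\ref{eq:noise}).

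\subsection{Dependence of the epidemic on the walks}

Let $\chi$ be the indicator that all ends are susceptible at time $t$. We view it as a function of the presence in $H$ of the edges of $F$. Let $\partial\chi$ be its iterated difference, present minus absent, over the single edges. Let $\mathcal D$ be the maximum of $|\partial\chi|$ over the states of the other edges of $F$.

Averaging over a single edge produces the factor $(b/N)(1-b/N)$ and one difference. Averaging over any other edge produces at most $b/N$. A shape therefore contributes at most
\begin{equation}
b^{|F|}N^{-e}\,\E\mathcal D
\label{eq:shape}
\end{equation}
to a moment of $\bar X$, where the shape is placed uniformly at random. Since $\mathcal D\le2^{m\ell}=N^{O(1)}$, shapes with $e$ larger than a suitable constant can be ignored. So can events of probability $N^{-K}$ with $K$ large.

A \emph{jump} is a path between two nodes of $V(F)\cup\{o\}$, not ending at $o$, with no interior node in this set and no recorded link of $F$. For each ordered pair, its \emph{length} is the least delay of such a path when the first node is not allowed to recover. The lengths are lower bounds for the true delays, and they are independent of the delays on $F$.

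\begin{lemma}
\label{lem:shape}
For bounded $m$ and $e$ we have $\E\mathcal D\le N^{o(1)}$. If $o$ is a prescribed vertex of $F$, then
\begin{equation}
\E\mathcal D\le N^{o(1)}\,b^{-|\Delta|/2}z^{(m+e)t}.
\label{eq:D}
\end{equation}
Restricting to a polynomially unlikely event determined by the jump lengths improves (\ref{eq:D}) by a factor $N^{-\kappa}$. If instead $o\notin F$, and if $z^m\ge g$ and $z^{mt}\ge N$, then (\ref{eq:D}) holds with an additional factor $1/N$.
\end{lemma}

\begin{proof}
Let $\omega=\lfloor\sqrt{\log N}\rfloor$. Call a jump \emph{short} if its length $x$ is at most $t-\omega$, and \emph{very short} if $x\le t/2$. Give it the weight $t-x$. Let $W$ be the largest total weight of a forest of short jumps, ignoring directions.

On the event of Lemma~\ref{lem:balls}, the uniform placement gives the jumps of a prescribed forest the lengths $x_1,x_2,\dots$ with probability at most $\prod_i[g^{x_i}(\log N)^C/N]$. Summing over forests with the factor $y^{t-x_i}$ on each jump, for a fixed $y<g$, gives at most
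\begin{equation}
\big[1+(\log N)^C(y/g)^\omega\big]^{(\log N)^C}=1+o(1).
\label{eq:forest}
\end{equation}
Outside an event of probability $N^{-K}$ we thus have $W=O(\log N)$. We work under this restriction, so that $\E y^W=O(1)$. It also implies that $O(\omega)$ nodes are endpoints of short jumps and $O(1)$ are endpoints of very short jumps.

A \emph{route} is a self-avoiding path from $o$ to an end, made of jumps and edges of $F$, with total delay at most $t$.

\emph{Size of the difference.} If a route uses a jump that is not short, the rest of the route has delay less than $\omega$. The endpoints of this jump are then within distance $\omega$ in $F$ of $o$, of an end, or of an endpoint of a very short jump. So routes enter or leave $F$ at only $O(\omega)$ nodes. Cut $F$ at these nodes, at $o$, at the ends and at the vertices of degree other than $2$. This leaves $O(\omega)$ segments, and a route uses each segment entirely or not at all. Thus $\chi$ depends on the edges of a segment only through their product, and $\mathcal D\le2^{O(\omega)}=N^{o(1)}$.

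\emph{Probability that the difference is nonzero.} If $\mathcal D\ne0$, every single edge lies on a route. Declare $o$ and the ends \emph{used}. As long as some single edge is at distance at least $\omega$ in $F$ from all used nodes, take a route through it and cut the route at the nearest used nodes on either side. Declare the nodes and edges of the resulting piece, an \emph{ear}, used.

The jumps of all the ears form a forest, because an ear has new interior nodes and contains an edge of $F$. An ear with at most one jump contains at least $\omega$ edges of $F$, so its jump, if any, is short. In an ear with $j\ge2$ jumps, at least $j-1$ are very short. Hence there are $O(\omega)$ ears, their jumps have total weight at most $W+O(\omega)$, and $a:=\sum(j-1)=O(1)$, where the sum is over ears with $j\ge1$ jumps.

Let $x_0$ be the length of the shortest jump from $o$ if $o\notin F$, and let $x_0=0$ otherwise. An ear with jumps of lengths $x_1,\dots,x_j$ spends at most
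\[
t-\sum_ix_i=\sum_i(t-x_i)-(j-1)t
\]
on edges of $F$. It creates $j-1$ new components of the used part of $F$. An ear without jumps spends at most $(t-x_0)_+$, and it either merges two components or closes a cycle. There are therefore at most $m-1+\one(o\in F)+e+a$ such ears. The total delay on the used edges of $F$ is at most
\begin{equation}
Y=\big(m+e-1+\one(o\in F)\big)(t-x_0)_++W+O(\omega).
\end{equation}

The used part of $F$ has $O(1)$ components, so at the end all but $O(\omega)$ single edges are used. The used edges form $O(\omega)$ directed paths with disjoint interiors, and there are $N^{o(1)}$ possible collections of such paths. After deleting the first edge of each path, the remaining arcs have distinct tails and independent delays. Since $\phi(z)=b^{-1/2}$, Markov's inequality gives
\[
\Prob(\mathcal D\ne0\mid\text{jump lengths})\le N^{o(1)}b^{-|\Delta|/2}z^Y.
\]

If $o\in F$, this and $\E z^W=O(1)$ prove (\ref{eq:D}). The improvement on unlikely events follows from H\"older's inequality, using some $y\in(z,g)$. If $o\notin F$ and $x_0\le t-\omega$, some heaviest forest contains the shortest jump from $o$. The calculation (\ref{eq:forest}) then gives $\E[z^W;x_0=x]\le N^{o(1)}z^{t-x}g^x/N$. Consequently
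\[
\E z^Y\le N^{o(1)}\Big[1+\sum_{x\le t}z^{(m+e)(t-x)}g^x/N\Big]\le N^{-1+o(1)}z^{(m+e)t}.\qedhere
\]
\end{proof}

A uniformly placed shape contains $o$ with probability $O(\ell/N)$. By (\ref{eq:edges}), (\ref{eq:shape}) and Lemma~\ref{lem:shape}, each shape contributes at most $N^{o(1)}M^m(z^t/N)^e$ to the left side of (\ref{eq:false}). This proves (\ref{eq:false}).

\subsection{Score of the true origin}

Now the root is $o$ and $m\in\{1,2\}$. Since $z^t=O(\sqrt N)$, shapes with a cycle contribute $o(M^m)$. We may therefore assume that $F$ is a tree.

Choose $\ell_0=\lfloor\kappa\ell\rfloor\le\ell/4$ with $b^{\ell_0}\le z^t$. Let $\mathcal B$ be the event that some jump has length at most $t-\ell_0$. It is polynomially unlikely, so it contributes $o(M^m)$. Off $\mathcal B$, a route other than one of the walks has exactly one jump and fewer than $\ell_0$ edges of $F$. It does not use the $\ell_0$th last edge of any walk.

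For $m=1$ it follows that, off $\mathcal B$, the quantity $-\partial\chi$ is the indicator that the walk is a route and no other route exists. Another route requires, for some $i$ and $j$, a jump of length at most $t-i-j$ from the $i$th node of the walk to the $(\ell-j)$th. For a large constant $K$, the first $K$ and last $K$ nodes have no other links or shots with probability bounded below. Given this, Lemma~\ref{lem:balls} bounds the probability of such a jump by $C\sum_{i,j\ge K}g^{t-i-j}/N\le1/2$. These events are independent of the delays on the walk. Hence $-\E\bar X(o)\ge\kappa b^\ell F_\ell(t)-o(M)\ge\kappa M$.

For $m=2$ the tree has a common stem of length $i$ and two legs of length $\ell-i$. If $\ell-i<\ell_0$, its contribution is at most $N^{o(1)}b^{\ell+\ell_0}\le N^{-\kappa}M^2$. Otherwise, off $\mathcal B$, each leg has an edge that lies on no route except its own walk. Then $\mathcal D$ is at most the indicator that both walks are routes. Drop the first edge of each leg, to make the remaining delays independent, and apply (\ref{eq:F}). The contribution is at most
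\[
b^{2\ell-i}\cdot C\sigma^2b^{-(\ell-i)}z^{2t}\phi(z^2)^i=CM^2\phi(z^2)^i.
\]
This is summable over $i$, because $\phi(z^2)<1$. We have proved (\ref{eq:true}), and with it part (a).

\section{Limits of inference and the dynamic cavity argument}

We now assume the hypothesis of part (b). We first replace the sparse tests by weak signals at all nodes. We then show that an additional infection at time $s$ changes the law of the data by an amount exponentially small in $s$. Finally we apply this to the early descendants of the origin.

\subsection{From sparse tests to weak signals}

Let every node display a \emph{signal} in $\mathbb R^3$: a standard Gaussian vector plus $\sqrt\eta$ times the unit vector of its state at time $t$. Here $\eta=C\xi$, with $C$ large in terms of $\zeta$. The next lemma uses the ``less noisy'' ordering of channels~\cite{KM,PW}.

\begin{lemma}
It suffices to prove part (b) with the tests replaced by the signals.
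\end{lemma}

\begin{proof}
Let $x$ and $y$ be two distributions of the state of one node. The relative entropy between the resulting test outputs is at most $3\xi|x-y|^2/\zeta$. For the signals it is at least $\kappa\eta|x-y|^2$, by Pinsker's inequality applied to the signs of the coordinates. By the chain rule we may exchange the two channels one node at a time. So for any two laws of $(o,H,\text{states})$, the relative entropy with tests is at most the relative entropy with signals.

Let $P$ be the true law, and let $Q$ be the law in which $o$ is replaced by an independent uniform node. With signals, $\Lambda=dP/dQ$ is $N$ times the posterior probability of $o$. At most $N/K$ nodes have posterior probability above $K/N$. Part (b) for signals therefore implies that $\Lambda$ is tight under $P$. Moreover, for $a\in(0,1/2)$ and $K\ge1$,
\[
\KL\big(P\,\|\,aP+(1-a)Q\big)\le\log(2K)+P(\Lambda>K)\log(1/a).
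\]
Suppose a list of size $o(N)$ based on tests succeeds with probability $\pi$. Then the same relative entropy with tests is at least $\pi\log(1/a)-\log2-o(1)$. Letting $N\to\infty$, $a\to0$ and $K\to\infty$, in this order, gives $\pi\to0$.
\end{proof}

\subsection{Experiments and their distance}

Choose constants $\alpha,\beta,g_1$ such that, for large $N$,
\begin{equation}
\max(1,z)^2<\alpha^2<g_1<g,\qquad\max(1,\gamma+\lambda rc)<\beta<g,\qquad\eta\alpha^{2t}\le N^{-\delta/2}.
\end{equation}
This is possible because $r<1$. By (\ref{eq:phi}) there is $\bar b>\max(1,b)$ with
\begin{equation}
\bar b^{1/2}\phi(\alpha)<1,\qquad\bar b\,\phi(\beta)<1.
\label{eq:contract}
\end{equation}
Next take an even $m$ with $\alpha^m>\beta$, and $0<\epsilon<\min(\delta,1)/20$ with $\beta^t\le N^{1-3\epsilon}$. Put
\[
t_1=\min\big(t,\lfloor(1-4\epsilon)\log_gN\rfloor\big),\qquad J=\lceil6/\epsilon\rceil,\qquad L=\lceil N^{\epsilon/2}\rceil.
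\]
The depth $h\ge2$ of the cavity is a constant to be chosen last. At time $s\le t$ we write $k=s^{3h}$. A quantity is \emph{negligible} if it is at most $e^{-\kappa s}$ for all large $s$, uniformly in $N$. In particular $N^{-\kappa}$ is negligible, and so is any power of $k$ times a negligible quantity. Constants $C$ in this section do not depend on $h$.

For a measure $Q$ of mass at most one and a signed measure $D$, define
\begin{equation}
\|D\|_Q=\inf\big\{\alpha^s\|a\|_{L^m(Q)}+\beta^s|E|:\ D=aQ+E\big\},\qquad d(P,Q)=\|P-Q\|_Q,
\end{equation}
where $|E|$ is the total variation norm. The function $a$ describes weak evidence, and $E$ collects rare exceptions. We use three elementary rules.

(N1) The norm is subadditive in $D$. It does not increase if $Q$ is enlarged, or if the same restriction or Markov kernel is applied to $D$ and $Q$. For a mixture of pairs $(D,Q)$ it is at most twice the $L^m$ average of the individual norms. These statements follow from Jensen's inequality.

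(N2) If $Q'\le KQ+E'$ with $K\ge1$, and $\|D\|_{Q'}<1$, then $\|D\|_Q\le2K\|D\|_{Q'}+\beta^s|E'|$. To see this, first move the part where $|a|>1$ into $E$, which costs at most $\|a\|_m^m$.

(N3) If the distances on the right are less than one, then $d(Q,P)\le Cd(P,Q)$ and $d(P,Q)\le C[d(P,Q')+d(Q',Q)]$. Indeed, on $\{|a|\le1/2\}$ the measures $Q$ and $(1+a)Q$ differ by a factor at most $2$, so (N2) applies.

An \emph{experiment} is the model of Sec.~\ref{sec:model} on $N'\le N$ nodes, with unchanged probabilities per pair and without an origin. It comes with a list of independent uniform nodes, called \emph{points}. Each point is \emph{forced}, \emph{pinned} or \emph{idle}. A forced point is infected at a prescribed time, unless it was infected earlier. A pinned point $v$ is called \emph{positive} if $T_v\le t_1$. Its outcome is then $(T_v,\min(D_v,t))$, and otherwise its outcome is blank.

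The observation consists of $H$, the signals, the positions of the points and the outcomes of the pins. The \emph{size} of the experiment is $N-N'$ plus the number of points. Its \emph{law at level $s$} is the joint law of the observation and of $(\Phi_x)_{x<s}$, restricted to the event $\Phi_{s-1}\ge g_1^s$.

\begin{proposition}
\label{prop:main}
There is $s_0$ such that the following holds for $s_0\le s\le t$ and large $N$. Let $Q$ be the law at level $s$ of an experiment of size at most $2sL$ with an idle point $u$. Let $P$ be the corresponding law when $u$ is forced at time $s$. Then $d(P,Q)<1$.
\end{proposition}

All experiments below have size at most $N^\epsilon$. They have three properties.

(E1) Outside an event of probability $N^{-2}$, at most $N^{1-\epsilon}$ nodes are infected by time $t_1$, and at most $J$ points can be reached from another point within time $t_1$. Indeed, on the event of Lemma~\ref{lem:balls}, a forest of $j$ such close pairs exists with probability at most $N^{-\epsilon j}$. More than $J$ reached points would give a forest with $j\ge J/2$.

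(E2) The probability that $\Phi_{s-1}\ge g_1^s-k$, but $\Phi_{x-1}<g_1^x$ for some $s<x\le t_1$, is at most $\exp(-\kappa g_1^s)+N^{-2}$ for large $s$. This follows from (G1), (E1) and the Chernoff bound.

(E3) Suppose we add or suppress at most $k$ transmissions arriving after $t_1$, and replace at most $k$ signals by pure noise. The resulting change of law is negligible in $d$. Indeed, by Lemma~\ref{lem:balls}, at most $N^{5\epsilon}$ signals change their mean. Given all other variables, the ratio of the two Gaussian densities is then within $C(\eta N^{5\epsilon})^{1/2}\le C\alpha^{-s}N^{-\delta/8}$ of $1$ in $L^m$.

Property (E3) proves the proposition for $s>t_1$. For $s\le t_1$ we use backward induction, and assume the proposition at all later times.

\subsection{Several infections at hidden times}

The next lemma shows that weak evidence from different points adds in quadrature. Here the restriction in the definition of level $s$ may be relaxed to $\Phi_{s-1}\ge g_1^s-k$.

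\begin{lemma}
\label{lem:many}
Let $Q$ be the law at level $s$ of an experiment with idle points $w_1,w_2,\dots$. Let $P$ be obtained by forcing each $w_i$ at a time $\theta_i$, and by forcing some further uniform nodes whose positions are not displayed. Suppose there are at most $k$ new forcings and the total size is at most $2(s+1)L$. Suppose the new times lie in $\{s+1,\dots,t_1\}\cup\{\infty\}$, are not displayed, and form a random vector independent of the experiment. Then
\begin{equation}
d(P,Q)\le C\Big[\sum_i\big(\E\alpha^{s-\theta_i}\big)^2\Big]^{1/2}+C\sum_i\E\beta^{s-\theta_i}+\text{negligible}.
\label{eq:many}
\end{equation}
\end{lemma}

\begin{proof}
First fix the times. Let $P_i$ be the law with the first $i$ forcings, taking the displayed ones first. Apply the proposition at time $\theta_i$, and use (E2) to return to level $s$. This gives
\[
P_i-P_{i-1}=a_iP_{i-1}+E_i,\qquad\|a_i\|_{L^m(P_{i-1})}\le\alpha^{-\theta_i},\qquad\beta^s|E_i|\le\beta^{s-\theta_i}+\text{negligible},
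\]
where $a_i$ does not depend on $w_{i+1},w_{i+2},\dots$.

Let a bar denote averaging over the position of $w_i$. The law $\bar P_i$ is obtained from $P_{i-1}$ by adding one uniformly placed shot at time $\theta_i$. By (G2), this multiplies the law by $Z/\rho$, where $Z$ is the Poisson number of shots arriving at that time and $\rho$ is its conditional mean. By (E2) we may assume $\rho\ge\kappa g_1^s$. Since $\|Z/\rho-1\|_m\le C\rho^{-1/2}$, we obtain
\[
\bar P_i-P_{i-1}=a_i'P_{i-1}+E_i',
\]
where $a_i'$ does not depend on $w_i,w_{i+1},\dots$, and both $\alpha^s\|a_i'\|_m$ and $\beta^s|E_i'|$ are negligible.

We now construct functions $\Lambda_i$ with values in $[1/2,2]$, starting from $\Lambda_0=1$, and estimate $\varepsilon_i=|P_i-\Lambda_iQ|$. Set each of $a_i$ and $a_i'$ to zero where its modulus exceeds $1/(6k)$. As $\alpha^m>\beta$, this has a negligible cost. Set them to zero also where $P_{i-1}<Q/4$. That set has $P_{i-1}$-measure at most $\varepsilon_{i-1}$, so this adds at most $\varepsilon_{i-1}/k$ to $|E_i|$ and $|E_i'|$. The $L^m$ bounds now hold under $Q$, up to a factor $4$.

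Put $f_i=a_i-\bar a_i+a_i'$ and $\Lambda_i=(1+f_i)\Lambda_{i-1}$. For an undisplayed forcing put $f_i=a_i'$ and $E_i=0$. Then $|f_i|\le1/(2k)$, so $\Lambda_i\in[1/2,2]$, and
\[
P_i-(1+f_i)P_{i-1}=E_i-\bar E_i+E_i'.
\]
Thus $\beta^s\varepsilon_i\le(1+C/k)\beta^s\varepsilon_{i-1}+2\beta^{s-\theta_i}+\text{negligible}$. Iterating and averaging over the times gives the second term of (\ref{eq:many}).

The final density $\Lambda$, averaged over the times, satisfies
\[
\E_\theta\Lambda-1=\sum_i\E_\theta\big[\Lambda_{i-1}(a_i-\bar a_i)\big]+\sum_i\E_\theta\big[\Lambda_{i-1}a_i'\big].
\]
The second sum contributes a negligible amount. Under $Q$ the $w_i$ are independent and uniform, so the terms of the first sum are martingale differences. The $i$th has $L^m$ norm at most $C\,\E\alpha^{-\theta_i}$. Burkholder's inequality~\cite{Bur}, in the form $\|\sum_iY_i\|_m\le C_m(\sum_i\|Y_i\|_m^2)^{1/2}$, gives the first term of (\ref{eq:many}).
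\end{proof}

\subsection{The cavity step}

We now prove Proposition~\ref{prop:main} at time $s$.

\emph{Removing a ball.} Let $U$ be the ball of radius $h-1$ around $u$ in $H$. Condition on the graph induced on $U$, on the number of links leaving each of its nodes, and on the shots entering or leaving it, apart from their outer endpoints. The complement of $U$ then carries an independent copy of the model.

At a negligible cost in $d$, we may make three assumptions. The ball is a tree containing no other point and no internal shot. It has at most $k$ nodes, links and shots in total. All outer endpoints are independent uniform nodes of the complement. Indeed, a given node has more than $s^2$ links or shots with probability at most $e^{-s^2}$, and the coincidences have probability $O(k^2N^{\epsilon-1})$.

By (E3) we may also replace the signals on $U$ by noise, and suppress every transmission between $U$ and its complement that arrives after $t_1$. We keep the names $P$ and $Q$ for the modified laws. We regard the outer endpoints as further points of the complement. Denote the boundary links of $H$ by $v_iw_i$, with $v_i\in U$.

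\emph{Orienting the boundary.} Infection can cross a boundary link in either direction, whereas Lemma~\ref{lem:many} only handles the outward direction. Fix all variables and consider four versions of one link: with both arcs, the outward arc only, the inward arc only, or neither. For any function $f$ of the infection times,
\begin{equation}
f(\text{both})=f(\text{out})+f(\text{in})-f(\text{none}).
\label{eq:orient}
\end{equation}
Indeed, if $T_{v_i}\le T_{w_i}$ without the link, then the inward arc is useless whether or not the outward arc is present. The other case is symmetric. Moreover, the versions ``in'' and ``none'' coincide unless $T_{w_i}\le t_1$ in both.

Apply (\ref{eq:orient}) to all boundary links. For $B'\subseteq B$, let $P^{B,B'}$ be the law in which links outside $B$ point outward, links in $B'$ point inward, and links in $B\setminus B'$ carry no arc. All the links are still displayed in $H$. Then
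\begin{equation}
P=\sum_{B}\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\,P^{B,B'}\big[\,\cdot\,;\ T_{w_i}\le t_1\text{ for all }i\in B\big],
\label{eq:expand}
\end{equation}
and likewise for $Q$. The identity holds for each realization. On the event (E1) for the complement, only sets with $|B|\le J$ contribute. Up to a negligible error we keep just these $O(k^J)$ terms.

Each oriented version of $Q$ is dominated by $Q$ itself:
\begin{equation}
Q^{B,B'}\le(1-p)^{-2J}Q+E,\qquad|E|\le N^{-2}.
\label{eq:dom}
\end{equation}
To see this, take a realization of the oriented system. On each boundary link, either the missing arcs are useless and can be restored, or the arcs present are useless and the link can be declared spurious. Neither operation changes the infection times. The second is needed only for $i\in B$, or when $T_{w_i}<T_{v_i}$ and $T_{w_i}\le t_1$. This set of links is determined by the infection times, and on (E1) it has at most $2J$ elements. Requiring a link to be spurious costs a factor $1-p$, which proves (\ref{eq:dom}).

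By (N2) we may therefore measure each term of $P-Q$ against its own $Q^{B,B'}$. In each term, pin the nodes $w_i$ with $i\in B$ and the tails of the shots entering $U$. These are the only nodes that can infect $U$ from outside.

\emph{Terms with a positive pin.} Fix the variables in $U$ and on its boundary. Fix also a vector $x$ of outcomes of the new pins, with between $1$ and $J$ positive entries. Together they determine the history of $U$, and hence the times at which $U$ forces the other outer endpoints.

On the event that the outcomes equal $x$, the complement evolves as the experiment with these prescribed forcing times, as one checks by induction on time. The schedules for $P$ and $Q$ agree up to time $s$. Let $Q_0$ be the law of the experiment containing only this common part. The contribution of $U$ to the pressure before time $s$ is known, is common to both laws, and is at most $k$. The relaxed restriction in Lemma~\ref{lem:many} thus applies.

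Add dummy pins, so that there are $L$ new pins in all. By Lemma~\ref{lem:many}, completing either schedule changes $Q_0$ by a signed measure $aQ_0+E$ of norm $O(k)$. We may take $a$ and $E$ symmetric in the $L$ pins. By (E1), at most $J$ of these pins are positive, except on a set of mass $N^{-2}$ under either law. By symmetry, restricting to the event that one specified pin is positive multiplies $\|a\|_m^m$ and $|E|$ by at most $J/L$.

After restriction to the outcome $x$, both laws are therefore within $N^{-\kappa}$ of the restricted $Q_0$. By (N3) they are within $N^{-\kappa}$ of each other. There are only $(\log N)^{O(1)}$ vectors $x$. Summing over them and averaging over the fixed variables shows that all terms with a positive pin are negligible.

\emph{The main term.} What remains is the term $B=\emptyset$ with no positive new pin. Under $Q$ the ball is never infected. Under $P$ it carries only the infection started at $u$. This forces the nodes $w_i$ at times $\theta_i$, and forces the targets of the outgoing shots, which are not displayed. All these times are independent of the complement, so Lemma~\ref{lem:many} applies.

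Each $w_i$ is $h$ links away from $u$. Hence $\E\alpha^{s-\theta_i}\le\phi(\alpha)^h$ and $\E\beta^{s-\theta_i}\le\phi(\beta)^h$. The number of boundary links is dominated by generation $h$ of a Poisson branching process of mean $\bar b>1$, so its $L^m$ norm is at most $C\bar b^h$. Averaging over the ball with (N1), and undoing the modifications with (N2) and (N3), we find
\begin{equation}
d(P,Q)\le C\big[\bar b^{1/2}\phi(\alpha)\big]^h+C\big[\bar b\,\phi(\beta)\big]^h+\text{negligible}.
\end{equation}
By (\ref{eq:contract}), this is less than one if we choose first $h$ and then $s_0$ large. The step increased the size of the experiment by at most $L+O(k)\le2L$, so the induction closes. This proves Proposition~\ref{prop:main}.

\subsection{Return to the origin}

Let $\mathcal L$ be a list of $o(N)$ nodes computed from $H$ and the signals. Fix a large constant $s\ge s_0$, and let $U$ be the ball of radius $s$ around $o$ in $H$. We let $N\to\infty$ first and $s\to\infty$ afterwards.

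By Lemma~\ref{lem:balls}, with high probability no node of $U$ is infected from outside by time $t_1$. By the Gaussian estimate in (E3), we can suppress later crossings and replace the signals on $U$ by noise, at a cost $o(1)$ in total variation. Condition on $U$, its outgoing arcs apart from their endpoints, and their delays; the law of these variables is tight. The complement is then an experiment. Its forced points are the targets of the shots from $U$, and the boundary nodes $w_1,\dots,w_j$, which are forced at times $\theta_i>s$. We have
\begin{equation}
\E\sum_i\beta^{-\theta_i}\le[b\,\phi(\beta)]^{s+1},\qquad\E j\le b^{s+1}.
\label{eq:top}
\end{equation}

The early outbreak converges to a branching process, in which $\Phi_s/g^s$ has a positive limit on survival. The part of $\Phi_s$ carried by $U$ has mean at most $(\gamma+\lambda rc)^s=o(g^s)$. So, except with a probability that vanishes as $s\to\infty$, one of two things happens. Either at most $s$ nodes are ever infected, or the complement has $\Phi_s\ge g_1^{s+1}$. In the first case the signals are within $o(1)$ of pure noise, and this case contributes $o(1)$ to $\Prob(o\in\mathcal L)$. We restrict to the second case.

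Let $P_i$ be the law with all forcings present, in which the first $i$ boundary links end at their forced points and the others end at independent idle points. Then $P_j$ is the true law. The ratio $dP_i/dP_{i-1}$ is the conditional density of $w_i$ given the data of the complement and $w_1,\dots,w_{i-1}$. It has the same distribution under $P_i$ as under $P_j$.

Let $Q_i$ be $P_i$ with the $i$th forcing removed. By Proposition~\ref{prop:main}, (E2) and truncation,
\[
P_i=(1+a)Q_i+E,\qquad|a|\le\tfrac13,\qquad|E|\le C\big[\beta^{-\theta_i}+\exp(-\kappa g_1^s)\big]+o(1).
\]
Averaging over the position of $w_i$ gives $P_{i-1}=(1+\bar a)Q_i+\bar E$. Hence $dP_i/dP_{i-1}\le4$ outside a set of $P_j$-measure $C|E|$. A union bound yields
\[
P_j(o\in\mathcal L)\le4^jP_0(o\in\mathcal L)+C\sum_i\big[\beta^{-\theta_i}+\exp(-\kappa g_1^s)\big]+o(1).
\]
By (\ref{eq:top}), the mean of the sum tends to zero as $s\to\infty$.

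It remains to show that $P_0(o\in\mathcal L)\to0$ for each fixed ball and schedule. Consider the experiment on all $N$ nodes with the same forcing times, applied at undisplayed uniform nodes, and with an idle point $o$. There $o$ is independent of the data, so $\Prob(o\in\mathcal L)=o(1)$. This remains true if we condition on the isomorphism type of the ball around $o$ and its boundary, an event of probability bounded below. By Lemma~\ref{lem:balls} and (E3) again, the conditioned law is within $o(1)$ of the unrestricted version of $P_0$. This proves part (b) and completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

On Erd\H{o}s--R\'enyi networks with random errors in the record and in the tests, the single number $z$ fixes the exponent of the number of tests needed to find patient zero. Missing links and spurious links enter only through the product of recall and precision. At the level of exponents there is no gap between what is possible and what is efficient, and a score that is linear in the healthy test results is already optimal.

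Several cases remain open. Our impossibility proof needs some unrecorded contacts and some test errors. Unless $\mu=1$ and $\lambda<1$, it also needs some spurious links. It does not cover times beyond $\log_gN+O(1)$, or samples of size $N^{1-o(1)}$ when $z\le1$. We have also not shown that the DMP estimator itself reaches the threshold. Since the cavity step mainly uses the randomness of the links and of the unrecorded infections, it would be natural to try it next on general degree distributions and on networks that change in time.

\end{document}
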